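# Three-terminal cuts and linear programming: dependence on the number of nodes and on the metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal 3-cut problem asks for a cheapest way to separate three terminals in a graph with non-negative edge weights. Cheung, Cunningham, and Tang, and independently Karger, Klein, Stein, Thorup, and Young, proved that the Călinescu–Karloff–Rabani relaxation of this problem has integrality gap $\frac{12}{11}$. Their theorem is strengthened here in two ways. First, on graphs with at most $n$ nodes, where $n\ge 6$, the gap lies between $\frac{12}{11}-\frac1{6\sqrt n}$ and $\frac{12}{11}-\frac1{70\sqrt n}$. The latter number is also a performance guarantee for the algorithm of Cheung, Cunningham, and Tang. Second, suppose that cut edges are charged according to any metric on the three terminals whose triangle inequalities are strict. Then the gap of the corresponding relaxation is exactly $6R/(6R-r)$, where $R$ and $r$ are the circumradius and inradius of the triangle whose sides are the three distances. For each such metric, the gap on $n$ nodes is smaller than this by $\Theta(n^{-1/2})$.

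## 1 Introduction

Let $G=(V,E)$ be an undirected graph with edge weights $c_e\ge0$ and terminals $t_1,t_2,t_3$, and let $d$ be a metric on $\{1,2,3\}$. A *labelling* is a map $\ell:V\to\{1,2,3\}$ with $\ell(t_i)=i$ for each $i$. Its *weight* is $\sum_{uv\in E}c_{uv}d_{\ell(u)\ell(v)}$. Finding a labelling of minimum weight is the three-terminal case of Karzanov's 0-extension problem [12]. When the three distances equal 1 it is the *optimal 3-cut problem*, which Dahlhaus, Johnson, Papadimitriou, Seymour, and Yannakakis [9] proved to be max-$\mathcal{SNP}$-hard.

We assume throughout that the triangle inequalities of $d$ are strict. Equivalently, there are positive numbers $a_1,a_2,a_3$ with $d_{ij}=a_i+a_j$ for $i\ne j$. Let $\triangle$ be the convex hull of the unit vectors $e^1,e^2,e^3$ of $\mathbf R^3$. We study the relaxation

$$
(LP)\qquad
\begin{array}{ll}
\text{minimize} & \displaystyle L(y)=\sum_{uv\in E}c_{uv}\sum_{i=1}^3a_i\,|y_i(u)-y_i(v)|\\[2mm]
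\text{subject to} & y(v)\in\triangle,\quad v\in V,\\
& y(t_i)=e^i,\quad i=1,2,3.
\end{array}
$$

For the 3-cut problem, where every $a_i$ is $\frac12$, this is the relaxation of Călinescu, Karloff, and Rabani [5]. For general $d$ it is the earthmover relaxation of Chekuri, Khanna, Naor, and Zosin [7]. Its *integrality gap* on a class of instances is the supremum of the ratio of the minimum weight of a labelling to the optimal value of $(LP)$.

The gap for the 3-cut problem was bounded by $\frac76$ in [5]. Cheung, Cunningham, and Tang [8] and Karger, Klein, Stein, Thorup, and Young [11] showed that it equals $\frac{12}{11}$, and gave algorithms with this performance guarantee. Manokaran, Naor, Raghavendra, and Schwartz [13] showed that, under the Unique Games Conjecture, achieving any smaller constant is $\mathcal{NP}$-hard. Later work has dealt with more terminals. For example, Brakensiek, Huang, Potechin, and Zwick [3] obtain guarantees of 1.1489 for four terminals and 1.2787 for any number. Chakarov and Makarychev [6] show that the gap is at least 1.2325 when the number of terminals is large.

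Two questions about three terminals are left by these results. The first is how much better than $\frac{12}{11}$ one can do on a graph with $n$ nodes. It is shown in [8] that the bound improves by an amount of order $1/q$, where $q$ is a common denominator of an optimal solution of $(LP)$. However, the usual determinant estimates bound $q$ only by an exponential function of the size of the graph. We prove that every 3-cut instance on $n$ nodes has a 3-cut of weight at most

$$\frac{12}{11}-\frac1{70\sqrt n}$$

times the optimal value of $(LP)$, and that the algorithm of [8] finds one. Apart from the constant 70, this is best possible.

The second question is what replaces $\frac{12}{11}$ when the distances are unequal. Let $R$ and $r$ be the circumradius and inradius of the Euclidean triangle with sides $d_{12},d_{13},d_{23}$. We prove that the integrality gap of $(LP)$ is exactly

$$\frac{6R}{6R-r},$$

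and that a polynomial-time algorithm has this performance guarantee. By Euler's inequality $R\ge2r$, the gap is less than $\frac{12}{11}$ unless the three distances are equal. Both answers come from Theorem 6, which gives the order $n^{-1/2}$ of the second term for every $d$. We also extend the bound of [8] in terms of $q$ to every $d$.

The idea behind the dependence on $n$ is as follows. The roundings in [8, 11] cut $\triangle$ along three lines parallel to its sides, and most of the time these lines essentially meet in a point. Moving the lines towards the terminals saves weight on average, but it opens a small triangle between them. That triangle costs nothing if no node is embedded in it. Since $n$ nodes can occupy only a small proportion of the triangles of side $1/(6\sqrt n)$, the main task is to limit the damage done by the occupied ones.

## 2 Triangle embeddings and flat labellings

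When $i,j,k$ occur together as indices, they denote $1,2,3$ in some order. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $c(\delta(X))$ be its total weight. The metric enters our bounds through the number

$$\theta=\frac{2a_1a_2a_3}{d_{12}d_{13}d_{23}}.$$

Since $d_{ij}\ge2\sqrt{a_ia_j}$, we have $0<\theta\le\frac14$. For the 3-cut problem, $\theta=\frac14$. Expanding the product $d_{12}d_{13}d_{23}$ gives

$$\frac{d_{23}}{a_1}+\frac{d_{13}}{a_2}+\frac{d_{12}}{a_3}=\sum_{i\ne j}\frac{a_i}{a_j}=\frac2\theta-2. \tag{1}$$

The triangle with sides $d_{ij}$ has semiperimeter $\sigma=a_1+a_2+a_3$. Its area $A$ satisfies $A^2=\sigma a_1a_2a_3$ and $A=r\sigma=d_{12}d_{13}d_{23}/(4R)$. Hence $\theta=r/(2R)$.

As in [8], a feasible solution $y$ of $(LP)$ is called a *triangle embedding*. Fix one, and for $0\le x<1$ put

$$h_i(x)=c\big(\delta(\{v:y_i(v)>x\})\big).$$

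An edge $uv$ contributes to $h_i(x)$ for a set of $x$ of measure $|y_i(u)-y_i(v)|$. Therefore

$$L(y)=\sum_{i=1}^3\int_0^1a_ih_i(x)\,dx. \tag{2}$$

Choose an ordering $i,j,k$ and numbers $s_i,s_j\in[0,1)$. Give label $i$ to the nodes with $y_i(v)>s_i$, label $j$ to the remaining nodes with $y_j(v)>s_j$, and label $k$ to all others. The result is a labelling, which we call *flat*. For the 3-cut problem these are the flat 3-cuts of [8]. Let $M(y)$ be the minimum weight of a flat labelling.

Given a finite set $P\subseteq\triangle$, call $s\in[0,1)^3$ *free for $P$* if no $p\in P$ satisfies $p\le s$ componentwise. The next two lemmas take the place of the ball cuts and corner cuts of [11]. Their proofs order the labels by exponential clocks, a device used for multiterminal cuts in [4]. Here the rates of the clocks come from the metric.

**Lemma 1** *If $s$ is free for $y(V)$, then $\sum_i a_ih_i(s_i)\ge M(y)$.*

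**Proof.** Order $1,2,3$ by the values of independent exponential random variables with rates $a_1,a_2,a_3$. For non-empty $I\subseteq\{1,2,3\}$, let $\lambda(I)$ be the first element of $I$, and write $a(I)=\sum_{i\in I}a_i$.

Let $k\notin I$. Then $\lambda(I\cup\{k\})$ differs from $\lambda(I)$ only if it equals $k$. This has probability $a_k/(a_k+a(I))$, and the distance between the two labels is then at most $a_k+a(I)$. So

$$\mathbf E\,d_{\lambda(I)\,\lambda(I\cup\{k\})}\le a_k. \tag{3}$$

Put $I(v)=\{i:y_i(v)>s_i\}$. These sets are non-empty because $s$ is free, and $\ell(v)=\lambda(I(v))$ is a flat labelling. For an edge $uv$, pass from $I(u)$ to $I(v)$ one element at a time, making all additions before any deletions. By (3) and the triangle inequality, $\mathbf E\,d_{\ell(u)\ell(v)}$ is at most the sum of $a_i$ over the $i$ that lie in exactly one of $I(u),I(v)$. Multiplying by $c_{uv}$ and summing, we find that the expected weight of $\ell$ is at most $\sum_i a_ih_i(s_i)$. □

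**Lemma 2** *For every $s\in[0,1)^3$, $\ \sum_i a_ih_i(s_i)\ge(1-\theta)M(y)$.*

**Proof.** Keep the notation of the last proof, and fix $k$. Give $v$ the label $\lambda(I(v)\setminus\{k\})$, with the convention that $\lambda(\emptyset)=k$. This labelling is flat. Adding an element $i$ to a subset of $\{i,j\}$ moves the label by an expected distance of at most $d_{ik}$. Indeed, the distance is $d_{ik}$ if the subset is empty, and otherwise (3) applies. Summing over the edges as before gives

$$M(y)\le d_{ik}h_i(s_i)+d_{jk}h_j(s_j).$$

Multiply this by $d_{ij}/a_k$ and add over the three choices of $k$. By (1), the left side becomes $(2/\theta-2)M(y)$. On the right, the coefficient of $h_i(s_i)$ is

$$d_{ij}d_{ik}\Big(\frac1{a_j}+\frac1{a_k}\Big)=\frac{2a_i}{\theta}.$$

Dividing by $2/\theta$ gives the result. □

## 3 A covering problem

The two lemmas allow us to discard both the graph and the metric. For a finite set $P\subseteq\triangle$, let $\gamma(P)$ be the infimum of the objective function in the following problem.

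$$
(C_P)\qquad
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=1}^3\int_0^1f_i(x)\,dx\\[2mm]
\text{subject to} & f_1(s_1)+f_2(s_2)+f_3(s_3)\ge1,\quad s\text{ free for }P,\\
& f_i:[0,1)\to[0,1]\text{ non-increasing},\quad i=1,2,3.
\end{array}
$$

Taking $f_1=1$ and $f_2=f_3=0$ shows that $\gamma(P)\le1$.

**Proposition 3** *For every triangle embedding $y$,*

$$L(y)\ge\big(1-\theta+\theta\,\gamma(y(V))\big)\,M(y).$$

**Proof.** Write $M=M(y)$ and $\gamma=\gamma(y(V))$. Each $h_i$ takes finitely many values, so we may define

$$g_i(x)=\min_{0\le x'\le x}a_ih_i(x'),\qquad m_i=\min_{0\le x<1}g_i(x),\qquad m=m_1+m_2+m_3.$$

Lemma 2 gives $m\ge(1-\theta)M$. If $s$ is free, then so is every $s'$ with $0\le s'\le s$. Hence Lemma 1 gives $\sum_i g_i(s_i)\ge M$ for every free $s$.

If $m\ge M$, then $L(y)\ge M$ by (2), and we are done. Otherwise the functions

$$f_i=\min\Big\{1,\ \frac{g_i-m_i}{M-m}\Big\}$$

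are feasible for $(C_{y(V)})$, and $a_ih_i\ge m_i+(M-m)f_i$. By (2),

$$L(y)\ge m+(M-m)\gamma=\gamma M+(1-\gamma)m\ge(1-\theta+\theta\gamma)M.\qquad\square$$

For an integer $q\ge2$, let $\triangle_q$ be the set of $p\in\triangle$ with $qp$ integral. Put

$$T=\lfloor 2q/3\rfloor,\qquad b=3T-q+1,\qquad B(q)=\frac{3T(T+1)}{2qb}. \tag{4}$$

According as $q\equiv0,1,2 \pmod 3$, we have $b=q+1,\ q-1,\ q$. In particular, $1\le T\le q-1\le b$. Substitution gives

$$
B(q)=\begin{cases}
\frac23+\frac1{3(q+1)}, & q\equiv0 \pmod 3,\\[1mm]
\frac23+\frac1{3q}, & q\equiv1 \pmod 3,\\[1mm]
\frac23+\frac1{3q}-\frac1{3q^2}, & q\equiv2 \pmod 3.
\end{cases}
$$

The next two theorems are proved in Sections 5 and 6.

**Theorem 4** *Let $P$ be a non-empty finite subset of $\triangle$.*

*(a) If $|P|\le n$, then $\gamma(P)\ge\frac23+\frac1{20\sqrt n}$.*

*(b) If $P\subseteq\triangle_q$, where $q\ge2$, then $\gamma(P)\ge B(q)$.*

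**Theorem 5** *For every three-point metric $d$ with strict triangle inequalities and every $q\ge2$, there is a planar instance on $(q+1)(q+2)/2$ nodes with the following properties. Every labelling has weight at least $2b/\theta$, and some triangle embedding $y$ with values in $\triangle_q$ has*

$$L(y)=\big(1-\theta+\theta B(q)\big)\frac{2b}\theta.$$

Thus, among embeddings with denominator $q$, the least possible ratio of $L(y)$ to the minimum weight of a labelling is exactly $1-\theta+\theta B(q)$. For $\theta=\frac14$ this is the function $F(q)$ of [8, Theorem 4].

We can now state the main result. Define

$$\rho_n(d)=\inf\ \frac{\text{optimal value of }(LP)}{\text{minimum weight of a labelling}},$$

where the infimum is over instances with at most $n$ nodes for which the denominator is positive. The integrality gap on these instances is $1/\rho_n(d)$.

**Theorem 6** *For every three-point metric $d$ with strict triangle inequalities and every $n\ge6$,*

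$$1-\frac\theta3+\frac{\theta}{20\sqrt n}\ \le\ \rho_n(d)\ \le\ 1-\frac\theta3+\frac{\theta}{2\sqrt n}.$$

*Consequently, the integrality gap of $(LP)$ over all graphs is exactly $\dfrac3{3-\theta}=\dfrac{6R}{6R-r}$.*

**Proof.** For the first inequality, apply Proposition 3 and Theorem 4(a) to an optimal embedding.

For the second, let $q\ge2$ be the largest integer with $(q+1)(q+2)/2\le n$. Then

$$n\le\frac{(q+2)(q+3)}2-1\le\frac{9q^2}4,$$

where the last step is equivalent to $(7q+4)(q-2)\ge0$. Hence $B(q)\le\frac23+\frac1{3q}\le\frac23+\frac1{2\sqrt n}$, and Theorem 5 supplies the required instance.

The last assertion follows by letting $n\to\infty$ and using $\theta=r/(2R)$. □

**Corollary 7** *For $n\ge6$, the integrality gap for the optimal 3-cut problem on graphs with at most $n$ nodes lies between $\frac{12}{11}-\frac1{6\sqrt n}$ and $\frac{12}{11}-\frac1{70\sqrt n}$.*

**Proof.** Here $\theta=\frac14$, so $\rho_n=\frac{11}{12}+x$ with $\frac1{80\sqrt n}\le x\le\frac1{8\sqrt n}$. We have

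$$\frac{12}{11}-\frac1{\frac{11}{12}+x}=\frac{144x}{121+132x}. \tag{5}$$

The right side increases with $x$. For every $n\ge1$, it exceeds $\frac1{70\sqrt n}$ at $x=\frac1{80\sqrt n}$, and is less than $\frac1{6\sqrt n}$ at $x=\frac1{8\sqrt n}$. □

The new part of Corollary 7 is the upper bound on the gap. The lower bound also follows from the examples of [8].

## 4 An improved performance guarantee

Suppose that $c$ and $d$ are rational.

**Algorithm FLAT**

1. Compute an optimal solution $y^*$ of $(LP)$.
2. Return a labelling of least weight among those that are flat with respect to $y^*$.

Step 1 is a linear program of polynomial size. In Step 2 it suffices to take each threshold $s_i$ from the values $y_i^*(v)$ that are less than 1, so there are $O(n^2)$ labellings to compare. For the 3-cut problem this is Algorithm 3-CUT of [8], and only the analysis is new.

**Theorem 8** *On an instance with $n$ nodes whose metric has strict triangle inequalities, Algorithm FLAT returns a labelling of weight at most*

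$$\Big(1-\frac\theta3+\frac\theta{20\sqrt n}\Big)^{-1}L(y^*).$$

*In particular, it has performance guarantee $6R/(6R-r)$. For the optimal 3-cut problem it has performance guarantee $\frac{12}{11}-\frac1{70\sqrt n}$.*

**Proof.** The output has weight $M(y^*)$, and $L(y^*)$ is at most the minimum weight of a labelling. Apply Proposition 3 and Theorem 4(a), and use (5) for the last statement. □

For each $q$ divisible by 6, Theorem 14 of [8] gives a 3-cut instance on $(q+1)(q+2)/2$ nodes, and an optimal embedding, for which the output weighs at least $\frac{12(q+1)}{11q+12}$ times the optimum. So the worst ratio of this algorithm, over 3-cut instances with at most $n$ nodes and over choices of $y^*$, is also $\frac{12}{11}-\Theta(n^{-1/2})$.

## 5 Proof of Theorem 4

Both parts are proved by averaging the constraints of $(C_P)$. The bound $\gamma(P)\ge\frac23$ comes from a random triple with sum 1 whose components are uniform on $[0,\frac23]$. Such triples underlie the ball cuts of [11], and also Lovász's theorem on covers in 3-partite hypergraphs (see [1]). For part (a) we use triples with a larger sum, although some of them are not free.

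### Arbitrary sets of points

For $w>0$, consider the hexagon

$$H=\{s\in[0,2w]^3:s_1+s_2+s_3=3w\}.$$

We measure area on $H$ by $ds=ds_1\,ds_2$. Any other pair of coordinates gives the same measure. We need a measure on $H$ with uniform marginals and bounded density. The classical hexagonal strategy for the Colonel Blotto game (see Gross and Wagner [10]) provides one, and we include the verification.

**Lemma 9** *Let $\mu$ be the measure on $H$ with density $w^{-2}\max_i|s_i-w|$. This density is at most $1/w$, and each marginal of $\mu$ is Lebesgue measure on $[0,2w]$.*

**Proof.** The bound on the density is clear. By symmetry, it suffices to compute the marginal density of $s_1$ at $w+x$, where $0\le x\le w$. Put $s_2=w+\xi$, so that $s_3=w-x-\xi$ and $-w\le\xi\le w-x$. The integral of $\max\{x,|\xi|,|x+\xi|\}$ over this range is

$$\int_{-w}^{-x}(-\xi)\,d\xi+\int_{-x}^0x\,d\xi+\int_0^{w-x}(x+\xi)\,d\xi=\frac{w^2-x^2}2+x^2+\frac{w^2-x^2}2=w^2.\qquad\square$$

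**Proof of Theorem 4(a).** Let $f_1,f_2,f_3$ be feasible for $(C_P)$. Put

$$\varepsilon=\frac1{6\sqrt n},\qquad w=\frac{1+\varepsilon}3.$$

Then $2w<1$ and $1/w<3$. For $s\in H$, define the deficiency

$$D(s)=\max\{0,\ 1-f_1(s_1)-f_2(s_2)-f_3(s_3)\}.$$

The total mass of $\mu$ is $2w$, so Lemma 9 gives

$$\sum_i\int_0^1f_i(x)\,dx\ \ge\ \int_H\sum_i f_i(s_i)\,d\mu\ \ge\ \frac23(1+\varepsilon)-3\int_HD\,ds. \tag{6}$$

We estimate the last integral in two steps.

First, $D$ vanishes outside the set $Z$ of points of $H$ that are not free. If $s\in H$ and $s\ge p\in P$, then $s-p$ is non-negative and has component sum $\varepsilon$. For each $p$, such points $s$ occupy area at most $\varepsilon^2/2$. Hence

$$\operatorname{area}(Z)\le n\varepsilon^2/2. \tag{7}$$

Second, we bound the integral of $D^2$. Extend each $f_i$ by setting $f_i(x)=1$ for $x<0$, and put $\eta_i(x)=f_i(x-\varepsilon)-f_i(x)$. Monotonicity gives $\eta_i\ge0$, and

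$$\int_0^{2w}\eta_i(x)\,dx=\int_{-\varepsilon}^0f_i(x)\,dx-\int_{2w-\varepsilon}^{2w}f_i(x)\,dx\le\varepsilon.$$

Let $s\in H$ and $s'=s-\varepsilon e^1$. If $s_1'<0$, then $f_1(s'_1)=1$. Otherwise $s'$ lies in $[0,1)^3$ and has component sum 1, so it is free unless it belongs to $P$. Thus $\sum_i f_i(s_i')\ge1$ for all but finitely many $s\in H$, and for those $s$ we have $D(s)\le\eta_1(s_1)$. In the same way, $D(s)\le\eta_2(s_2)$ with finitely many exceptions. Therefore

$$\int_HD^2\,ds\le\int_0^{2w}\!\!\int_0^{2w}\eta_1(s_1)\,\eta_2(s_2)\,ds_1\,ds_2\le\varepsilon^2. \tag{8}$$

By (7), (8) and the Cauchy–Schwarz inequality, $\int_HD\,ds\le\varepsilon^2\sqrt{n/2}$. The right side of (6) is therefore at least

$$\frac23+\frac{2\varepsilon}3-3\varepsilon^2\sqrt{\frac n2}=\frac23+\Big(\frac19-\frac1{12\sqrt2}\Big)\frac1{\sqrt n}>\frac23+\frac1{20\sqrt n}.\qquad\square$$

### Points with a common denominator

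Here we use the following result of Pebody [14, Theorem 4]. It is not needed for Theorems 6 and 8.

> If three probability distributions on $\{0,\dots,q-1\}$ have non-increasing mass functions and their means sum to $q-1$, then they are the distributions of random variables $X_1,X_2,X_3$ with $X_1+X_2+X_3=q-1$.

**Proof of Theorem 4(b).** With $T$ and $b$ as in (4), let

$$\alpha=\frac{T(2q+1-3T)}{2b}.$$

For $q=3\nu,\ 3\nu+1,\ 3\nu+2$, this equals $\frac\nu{3\nu+1},\ 1,\ \frac{2\nu+1}{3\nu+2}$ respectively. So $0\le\alpha\le1$.

Give mass 1 to each of $0,\dots,T-1$, and mass $\alpha$ to $T$. The total mass is $T+\alpha=qB(q)$. After normalization the mean is $(q-1)/3$, because

$$\sum_{l=0}^{T-1}\Big(l-\frac{q-1}3\Big)+\alpha\Big(T-\frac{q-1}3\Big)=-\frac{T(2q+1-3T)}6+\frac{\alpha b}3=0.$$

Hence there are $X_1,X_2,X_3$, each with this distribution, whose sum is $q-1$. Let $U$ be uniform on $[0,1)$ and independent of them, and put $s_i=(X_i+U)/q$.

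If $p\in\triangle_q$ and $p\le s$, then $qp_i\le X_i$ for each $i$. Summing gives $q\le q-1$, which is impossible. So $s$ is always free. Each $s_i$ has density at most $q/(T+\alpha)=1/B(q)$. Thus every feasible solution of $(C_P)$ satisfies

$$1\le\mathbf E\sum_i f_i(s_i)\le\frac1{B(q)}\sum_i\int_0^1f_i(x)\,dx.\qquad\square$$

## 6 Bad examples for $(LP)$

We now prove Theorem 5. The triangular grid and the use of paths in its planar dual are taken from [8, 11], where the latter goes back to [9]. Potentials on the faces were used in [8] and by Angelidakis, Makarychev, and Manurangsi [2]. What is new is a choice of weights that works for every metric and every $q$.

### The instance

The nodes of $G_q$ are the non-negative integer triples $u$ with sum $q$. Two nodes are adjacent if their difference is $e^i-e^j$ for some $i\ne j$. The terminals are $t_i=qe^i$, and the embedding is $y(u)=u/q$. This draws $G_q$ as a triangulation of $\triangle$. The *side* $S_i$ is the path from $t_j$ to $t_k$ on which $u_i=0$.

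By a face we mean a bounded face. We name the faces by non-negative integer triples $p$:

- If $p$ has sum $q-1$, it names the *upright* face with nodes $p+e^1$, $p+e^2$, $p+e^3$.
- If $p$ has sum $q-2$, it names the *inverted* face with nodes $p+e^1+e^2$, $p+e^1+e^3$, $p+e^2+e^3$.

Each edge lies in exactly one upright face. For upright $p$, let $e(p,i)$ be the edge joining $p+e^j$ and $p+e^k$. If $p_i=0$, this edge is on $S_i$. Otherwise it separates $p$ from the inverted face $p-e^i$.

Let $T$ and $b$ be as in (4), and put $z(l)=\max\{T-l,0\}$. For each face $p$, define

$$\varphi_i(p)=\frac{b-z(p_i)}{a_i}+\frac{z(p_j)}{a_j}+\frac{z(p_k)}{a_k}.$$

These numbers are non-negative because $b\ge T$. They satisfy

$$\varphi_j(p)+\varphi_k(p)=\frac b{a_j}+\frac b{a_k}+\frac{2z(p_i)}{a_i}. \tag{9}$$

The edge weights are

$$
c_{e(p,i)}=\begin{cases}
\varphi_i(p), & p_i=0,\\
1/a_i, & 1\le p_i\le T,\\
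0, & p_i>T.
\end{cases}
$$

In the last two cases the weight equals $(z(p_i-1)-z(p_i))/a_i$. Theorem 5 follows from the next two propositions.

**Proposition 10** *$L(y)=(1-\theta+\theta B(q))\,2b/\theta$.*

**Proposition 11** *Every labelling of $G_q$ has weight at least $2b/\theta$.*

**Proof of Proposition 10.** Let $l\in\{0,\dots,q-1\}$ and $l/q\le x<(l+1)/q$. The edges counted by $h_i(x)$ are $e(p,j)$ and $e(p,k)$ for the upright faces $p$ with $p_i=l$. These faces have $p_j+p_k=N$, where $N=q-1-l$.

Among the edges $e(p,j)$, the one with $p_j=0$ has weight

$$\frac{b-T}{a_j}+\frac{z(l)}{a_i}+\frac{z(N)}{a_k}.$$

The weights of the others telescope to $(T-z(N))/a_j$. Adding the corresponding terms with $j$ and $k$ interchanged, we obtain

$$h_i(x)=\frac b{a_j}+\frac b{a_k}+\frac{2z(l)}{a_i}.$$

Now $\sum_{l=0}^{q-1}z(l)=T(T+1)/2$. By (1), (2) and (4),

$$L(y)=b\Big(\frac2\theta-2\Big)+\frac{3T(T+1)}q=\frac{2b}\theta-2b+2bB(q).\qquad\square$$

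### The minimum weight of a labelling

Form the dual graph $G_q^*$ as follows. It has a node for each face, and a separate node of degree one outside each boundary edge. Each edge of $G_q$ is regarded as joining the dual nodes on its two sides. A dual path *ends on $S_i$* if it ends at the node outside an edge of $S_i$.

**Lemma 12** *A dual path from a face $p$ to $S_i$ has weight at least $\varphi_i(p)$. A dual path from $S_j$ to $S_k$ has weight at least $b/a_j+b/a_k$.*

**Proof.** Across an edge separating two faces, each of $\varphi_1,\varphi_2,\varphi_3$ changes by the weight of that edge, up to sign. An edge of $S_i$ has weight equal to the value of $\varphi_i$ on its face. This proves the first statement. For the second, split the path at one of its faces and apply (9). □

**Proof of Proposition 11.** Let $V_1,V_2,V_3$ be the label classes, and call the components of the graphs $G_q[V_i]$ *pieces*. Among the labellings of minimum weight, choose one with the fewest pieces.

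We claim that each $G_q[V_k]$ is connected. Otherwise some piece $C\subseteq V_k$ contains no terminal. Let $W_i$ and $W_j$ be the weights of the edges from $C$ to $V_i$ and to $V_j$. Since $G_q$ is connected, we can name $i$ and $j$ so that $W_i\ge W_j$ and $C$ has a neighbour in $V_i$. Relabelling $C$ with $i$ changes the contribution of $\delta(C)$ from $d_{ik}W_i+d_{jk}W_j$ to $d_{ij}W_j$. This is not an increase, since $d_{ij}W_j\le a_iW_i+a_jW_j$. The number of pieces decreases, which is a contradiction.

There are now two cases.

*Case 1: for some $k$, the side $S_k$ contains a node $v$ of $V_k$.*

Let $Q$ be a path in $G_q[V_k]$ from $t_k$ to $v$. By planarity, every path from $t_i$ to a node of $S_i$ meets $Q$. The classes are connected and $t_j$ is on $S_i$. It follows that $V_i$ contains no node of $S_i$, and that no edge joins $V_i$ to $V_j$. So the labelling has weight

$$d_{ik}\,c(\delta(V_i))+d_{jk}\,c(\delta(V_j)).$$

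The set $\delta(V_i)$ contains zero or two edges of each face. In $G_q^*$ it therefore consists of cycles, and of paths with both ends on the sides. It has an odd number of edges on $S_j$ and none on $S_i$, so one of these paths joins $S_j$ to $S_k$. Lemma 12 gives $c(\delta(V_i))\ge b\,d_{jk}/(a_ja_k)$. Symmetrically, $c(\delta(V_j))\ge b\,d_{ik}/(a_ia_k)$. The weight of the labelling is thus at least

$$\frac{b\,d_{ik}d_{jk}}{a_k}\Big(\frac1{a_i}+\frac1{a_j}\Big)=\frac{2b}\theta.$$

*Case 2: for every $k$, the side $S_k$ contains no node of $V_k$.*

At most one face carries all three labels. For suppose that two do. Place a new node in each, joined to the three nodes of its face. Place a third new node outside the triangle, joined to the terminals. Contracting $V_1,V_2,V_3$ then exhibits $K_{3,3}$ as a minor of a planar graph, which is impossible.

Let $E_{ij}$ be the set of edges between $V_i$ and $V_j$. A face with all three labels contains one edge of $E_{ij}$, and any other face contains zero or two. There is an odd number of edges of $E_{ij}$ on $S_k$, and there are none on $S_i$ or $S_j$. Hence $E_{ij}$ contains a dual path from $S_k$ to a face with all three labels.

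This face $p$ is the same for the three choices of $k$. By Lemma 12, (9) and (1), the labelling has weight at least

$$\sum_k d_{ij}\varphi_k(p)=\sum_i a_i\big(\varphi_j(p)+\varphi_k(p)\big)=b\Big(\frac2\theta-2\Big)+2\sum_i z(p_i).$$

Finally, $\sum_i z(p_i)\ge3T-\sum_i p_i\ge3T-(q-1)=b$. The weight is therefore at least $2b/\theta$. □

## 7 Concluding remarks

Theorem 6 determines the order of the second term of $\rho_n(d)$, but not its coefficient. For large $n$ we may take $q\sim\sqrt{2n}$ in its proof. This confines every limit point of

$$\frac{\sqrt n}{\theta}\Big(\rho_n(d)-1+\frac\theta3\Big)$$

to the interval $[\frac1{20},\frac1{3\sqrt2}]$, whose ends differ by a factor less than 5. We do not know whether the limit exists, or whether it is independent of $d$.

For the 3-cut problem, Corollary 7 shows that comparison with the optimal value of $(LP)$ cannot save more than $O(n^{-1/2})$ from $\frac{12}{11}$ in the worst case. The hardness result of [13] excludes only a constant saving. We leave open whether some other polynomial-time algorithm can save $n^{-\kappa}$ for a constant $\kappa<\frac12$.

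Our results concern three terminals only, and do not improve the known bounds for four or more.
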